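\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\len}{\mathit{len}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\serv}{\mathit{serv}}
\newcommand{\sbf}{\mathit{sbf}}
\newcommand{\backlog}{\mathit{backlog}}

\begin{document}

\title{Short Proofs of Response-Time Bounds for Probabilistic DAG Tasks on Work-Conserving Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel real-time tasks are often executed inside reservations, so that their timing can be analyzed apart from the rest of the system. Ueter, G\"unzel and Chen bounded the response time of a DAG job on $m$ reservation servers by the time needed to supply $\vol+(m-1)\len+\backlog$ units of service. From this they derived a closed form for periodic reservations and, for independent jobs with constrained deadlines and bounded tardiness, a bound on the probability of $k$ consecutive deadline misses. In this paper, we give short proofs of these results for work-conserving list scheduling with migration between servers. The proofs construct no envelope, track no residual graph, and compute no worst-case supply pattern. The backlog term requires that earlier jobs keep no server idle, which the original proof uses implicitly. Without this assumption the bound is false, but the same proof gives a corrected term and the unchanged deadline-miss bound.
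\end{abstract}

\section{Introduction}
\label{sec:introduction}

The timing guarantees of a real-time system are only as reliable as the analysis behind them. For parallel applications this analysis has to cover precedence constraints, conditional branches, and processors that are shared with other applications. If late jobs may continue, it also has to cover the delay that one job passes on to the next. Short proofs are useful here, because they are easy to check and show which properties of the scheduler a guarantee relies on.

Ueter, G\"unzel and Chen~\cite{UGC} analyze tasks whose jobs are random directed-acyclic graphs (DAGs), served by at most $m$ reservation servers at a time. Their main theorem \cite[Theorem~1]{UGC} states that a job $G$ is complete once the service guaranteed since its release reaches
\[
\vol(G)+(m-1)\len(G)+\backlog .
\]
Their proof extracts a chain of subjobs, the envelope, from the schedule. It cuts time at the start and finish of each member of the chain, estimates the two kinds of pieces separately, and adds up truncated pieces. A closed form for periodic reservations is then obtained by inverting a worst-case supply function. Deadline-miss probabilities follow by repeated conditioning and a monotonicity argument.

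We aim to reach the same bounds without these constructions. For each subjob we consider one number, the service that is left spare while the subjob is pending. These numbers satisfy the longest-path recurrence as an inequality, and the main theorem follows.

\noindent{\bf Contributions}:
We assume work-conserving list scheduling in which a preempted subjob may resume on another server, as the proof in~\cite{UGC} does.
\begin{itemize}
\item We prove the response-time bound for arbitrary supply and real execution times from one inequality per subjob (Theorem~\ref{thm:response}). If earlier jobs keep no server idle, this gives \cite[Theorem~1]{UGC} as stated. If they may keep servers idle, as under the one-job-at-a-time rule also given in~\cite{UGC}, that statement is false and our theorem corrects it (Section~\ref{sec:backlog}).
\item We obtain the closed form for periodic reservations by counting periods, without determining the supply function (Theorem~\ref{thm:service}).
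\item For independent, identically distributed jobs with constrained deadlines and a tardiness bound, we obtain the deadline-miss bound of~\cite{UGC} from one inclusion of events (Theorem~\ref{thm:misses}). It holds whether or not earlier jobs keep servers idle.
\end{itemize}
The proofs use no external results.

\section{Related Work}
\label{sec:related-work}

The analysis of list scheduling goes back to Graham~\cite{Graham}. On $m$ dedicated processors he builds a chain backwards from the last completion and concludes that the idle time is at most $(m-1)\len(G)$. Ueter et al.~\cite{Federated} carried this argument over to reservation servers, where each subjob of the chain is charged $m-1$ times its execution time. The envelope of~\cite{UGC} is such a chain. Later work on parallel path progression~\cite{PPP} keeps the envelope but delimits its pieces by the times at which subjobs become ready.

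A second line of work follows the longest path of the unexecuted part of the DAG, which shrinks whenever a processor is idle. Arora, Blumofe and Plaxton~\cite{ABP} use this argument for a varying number of processors and divide the supply into a work part and an idle part. Agrawal et al.\ recently applied it to first-in-first-out (FIFO) scheduling with backlog \cite[proof of Theorem~8]{ADPZ}. It is the shortest earlier argument that we know. Both papers work with unit subjobs and time slots. For real execution times and arbitrary preemptions, one must also cut time at the scheduling events or differentiate the residual length. Bonifaci et al.~\cite{BMSW} use the related idea of comparing a schedule with the one on infinitely many processors.

The supply function of a periodic reservation and the corresponding service-time bound are due to Shin and Lee~\cite{ShinLee}. In~\cite{UGC} the supply function is taken from a picture of the worst case and then inverted. The machine-checked proof of its validity in Prosa~\cite{Prosa} proceeds by a case analysis on the interval.

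We take the division of the supply from~\cite{ABP} and the charge per subjob from~\cite{Graham,Federated}. The mechanism behind Lemma~\ref{lem:spare} is Graham's, and following the maximizing predecessors in our recurrence would recover his chain. The simplification lies in what the proof no longer handles. It has no selected path, no start or finishing times, no residual graph and no sequence of time steps, and it needs no separate treatment of unfinished or aborted jobs. The period count in Theorem~\ref{thm:service} replaces both the derivation and the inversion of the supply function.

\section{Task and Problem Model}
\label{sec:model}

Since reservations isolate the tasks from each other, we consider a single task. It releases jobs $G_0,G_1,\dots$ at least $T$ time units apart and has a relative deadline $D\le T$. Each job is a finite DAG of subjobs. A subjob $v$ has a real execution time $\len(v)\ge0$ and a set $\pre(v)$ of immediate predecessors. A maximum over the empty set is $0$.

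\begin{definition}[Length and Volume]
Let $d(v)$ be the largest total execution time of a path that ends in $v$, so that
\begin{equation}
\label{eq:depth}
d(v)=\len(v)+\max_{u\in\pre(v)}d(u).
\end{equation}
The length of $G$ is $\len(G):=\max_v d(v)$. Its volume is $\vol(G):=\sum_v\len(v)$, which we assume to be positive.
\end{definition}

A subjob of a released job finishes as soon as its predecessors have finished and it has received its execution time. A job finishes with its last subjob. An unfinished job has therefore received less than $\vol(G)$ units of execution.

\begin{definition}[Pending and Ready]
A job or subjob is \emph{pending} from the release of the job until it finishes or the job is aborted. A pending subjob is \emph{ready} if none of its predecessors is pending.
\end{definition}

Only ready subjobs are executed, each on at most one server at a time. We write $\backlog(r)$ for the work that remains at time $r$ in pending jobs released before $r$.

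\subsection{Probabilistic Description}

The conditional branches of the task determine a distribution on finitely many DAGs, from which the jobs are drawn independently. The system does not foresee these draws: its history before the release of $G_j$ is independent of $(G_j,G_{j+1},\dots)$. Randomness is used only in Section~\ref{sec:analysis}.

\subsection{Tardiness}

Tardiness is the time by which a job overruns its deadline. This is the verbal definition in \cite[Definition~4]{UGC}; we do not use the recursion given there.

\begin{definition}[Tardiness Bound]
A job released at $r$ \emph{misses its deadline} if it is unfinished at $r+D$. Under the tardiness bound $\rho>0$, it is aborted at $r+D+\rho$ if it is still unfinished.
\end{definition}

We say that $t$ \emph{bounds the response time} of the job if the job is finished by $r+t$ or was aborted before $r+t$. If some $t\le D$ is such a bound, the job meets its deadline. Theorems~\ref{thm:response} and~\ref{thm:service} also apply if jobs are never aborted.

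\subsection{Deadline Misses}

\begin{definition}[Consecutive Deadline Misses]
Let $A_0$ be the sure event, and for $j\ge1$ let $A_j$ be the event that $G_{j-1}$ meets its deadline. For $k\ge1$ and $\mathbb P(A_j)>0$, put
\[
\phi(j,k):=\mathbb P(G_j,\dots,G_{j+k-1}\text{ all miss}\mid A_j).
\]
\end{definition}

Since $D\le T$, the event $A_j$ is determined by the history before the release of $G_j$. It is thus independent of $(G_j,G_{j+1},\dots)$.

\section{Scheduling Problem}
\label{sec:scheduling}

In this section we fix a measurable schedule and a job $G$ with release time $r$.

\subsection{Reservations}

\begin{definition}[Reservation System]
An \emph{$m$-in-parallel} reservation system runs $s(x)\le m$ unit-speed servers at time $x$. Its service in $[x_1,x_2)$ is $\serv(x_1,x_2):=\int_{x_1}^{x_2}s(x)\,dx$, and $\sbf(t)$ denotes a lower bound on the service in any interval of length $t$ throughout which a job is pending.

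The system is \emph{periodic} with budget $E$ and period $P$, where $0<E\le P$, if the pending interval of each job is covered by consecutive periods of length $P$ that each contain at least $mE$ units of service.
\end{definition}

The system of \cite[Definition~8]{UGC}, in which each of $m$ servers supplies $E$ units per period, is periodic in this sense.

While $G$ is pending, every running server is in one of three states. It is \emph{busy} if it executes a subjob of $G$, \emph{held} if it is assigned to an earlier pending job, and \emph{spare} otherwise. The service supplied during this time splits accordingly into busy, held and spare service.

\begin{definition}[List-Scheduling]
\label{def:list}
A job $G$ is \emph{list-scheduled} if, whenever some server is spare, every ready subjob of $G$ is being executed.
\end{definition}

This is work conservation. It implies that a subjob whose server is preempted moves to a spare server if there is one, as the proof of \cite[Lemma~1]{UGC} also requires.

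The definition leaves open which servers the earlier jobs hold, and \cite{UGC} contains two rules for this.
\begin{itemize}
\item Under \emph{shared FIFO}, a server is held only while it executes an earlier job. This corresponds to \cite[Definition~9]{UGC}, where a ready subjob starts as soon as any running server is idle.
\item Under \emph{exclusive FIFO}, all running servers are held as long as an earlier job is pending, even if some of them idle. This is the rule stated just before that definition.
\end{itemize}
We treat both at once.

\subsection{Response-Time Analysis}

\begin{lemma}
\label{lem:spare}
If $G$ is list-scheduled on an $m$-in-parallel reservation system, then the total spare service is at most $(m-1)\len(G)$.
\end{lemma}

\begin{IEEEproof}
Let $w(v)$ be the spare service supplied while subjob $v$ is pending. The pending intervals of the subjobs all begin at $r$, so the union of any of them is the longest one. Hence the total spare service is $\max_v w(v)$, and the spare service supplied while some predecessor of $v$ is pending is $\max_{u\in\pre(v)}w(u)$.

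For the rest of its pending interval, $v$ is ready. Servers can then be spare only while $v$ is executed. This lasts at most $\len(v)$ time units and leaves at most $m-1$ servers spare. Therefore
\[
w(v)\le(m-1)\len(v)+\max_{u\in\pre(v)}w(u).
\]
By Eq.~\eqref{eq:depth} and induction in topological order, $w(v)\le(m-1)d(v)\le(m-1)\len(G)$ for all $v$.
\end{IEEEproof}

\begin{theorem}[Response-Time Bound]
\label{thm:response}
Let $G$ be list-scheduled on an $m$-in-parallel reservation system. Let $b$ be an upper bound on the held service, and put
\[
W:=\vol(G)+(m-1)\len(G)+b.
\]
Then every $t>0$ with $\sbf(t)\ge W$ bounds the response time of $G$. If no held server idles, as under shared FIFO, one may take $b=\backlog(r)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $t>0$ does not bound the response time. Then $G$ is pending throughout $[r,r+t)$ and unfinished at $r+t$. In this interval the busy service is less than $\vol(G)$, the spare service is at most $(m-1)\len(G)$ by Lemma~\ref{lem:spare}, and the held service is at most $b$. Thus
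\begin{equation}
\label{eq:less}
\sbf(t)\le\serv(r,r+t)<W.
\end{equation}
If no held server idles, all held service is spent on executing the backlog, so it is at most $\backlog(r)$.
\end{IEEEproof}

With $b=\backlog(r)$ and the least such $t$, this is the bound of \cite[Theorem~1]{UGC}. With the same $b$, the next theorem gives the bound of \cite[Theorem~2]{UGC}.

\begin{theorem}[Service Time]
\label{thm:service}
Under the assumptions of Theorem~\ref{thm:response}, let the reservation system be periodic with budget $E$ and period $P$. Then the response time of $G$ is bounded by
\[
R_G(b):=\left(\left\lceil\frac{W}{mE}\right\rceil+1\right)(P-E)+\frac Wm .
\]
\end{theorem}

\begin{IEEEproof}
Let $q:=\lceil W/(mE)\rceil$, and suppose that $t>0$ does not bound the response time. By Eq.~\eqref{eq:less}, the interval $[r,r+t)$ contains less than $W\le qmE$ service. It therefore contains at most $q-1$ whole periods and meets at most $q+1$ periods. The nonnegative function $m-s$ has integral at most $m(P-E)$ over each of them. Hence
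\begin{align*}
mt&=\serv(r,r+t)+\int_r^{r+t}\big(m-s(x)\big)\,dx\\
&<W+(q+1)\,m(P-E),
\end{align*}
that is, $t<R_G(b)$.
\end{IEEEproof}

Two choices of $b$ make this bound independent of the schedule. We say that the jobs \emph{leave in order} if no job finishes while an earlier one is pending. This holds under exclusive FIFO, where a job is not executed until all earlier jobs have left.

\begin{cor}
\label{cor:bounds}
Let $G$ be list-scheduled on a periodic reservation system, with $D\le T$ and tardiness bound $\rho$. Then $R_G(m\rho)$ bounds its response time. So does $R_G(0)$ if $G$ is the first job, or if the jobs leave in order and the preceding job met its deadline.
\end{cor}

\begin{IEEEproof}
Every earlier job has left by time $r-T+D+\rho\le r+\rho$, so the held service is at most $m\rho$. In the other two cases no earlier job is pending at $r$, so the held service is $0$. Apply Theorem~\ref{thm:service}.
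\end{IEEEproof}

\subsection{Backlog under Exclusive FIFO}
\label{sec:backlog}

The condition attached to $b=\backlog(r)$ in Theorem~\ref{thm:response} cannot be dropped. Let $m=2$, $E=P=D=T=1$ and $\rho=3$, so that $\sbf(t)=2t$. Release jobs at times $0$ and $1$, each consisting of one subjob with execution time $2$. The second job finds a backlog of $1$. Thus \cite[Theorems~1 and~2]{UGC} give $W=2+2+1=5$ and the bound $5/2$. Under exclusive FIFO, however, this job is executed in $[2,4)$ and has response time $3$.

The step that fails is in the proof of \cite[Lemma~2]{UGC}, which equates work and service between the release and the start of the envelope. In the example, one held server idles during that time.

Theorems~\ref{thm:response} and~\ref{thm:service} do hold under exclusive FIFO with $b=m\cdot\backlog(r)$, provided that all jobs are list-scheduled. The oldest pending job always has a ready subjob. So whenever servers are held, at least one of these at most $m$ servers executes backlog. In the example this choice gives the exact value $3$. Corollary~\ref{cor:bounds} does not involve the backlog, so \cite[Corollary~1]{UGC} remains valid under exclusive FIFO.

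\section{Reservation Analysis}
\label{sec:analysis}

The bounds of Corollary~\ref{cor:bounds} depend only on the DAG of the job. For a random DAG $G$ of the task, put
\[
p_0:=\mathbb P\big(R_G(0)>D\big),\qquad p_1:=\mathbb P\big(R_G(m\rho)>D\big).
\]

\begin{theorem}[Deadline Misses and Stability]
\label{thm:misses}
Consider a task as in Section~\ref{sec:model}, with independent jobs, $D\le T$ and tardiness bound $\rho$. Let all jobs be list-scheduled on a periodic reservation system. Then $\phi(j,k)\le p_1^k$. If $j=0$ or the jobs leave in order, then also
\[
\phi(j,k)\le p_0\,p_1^{k-1}.
\]
In particular, if $p_1<1$, the system is stable in the sense that $\phi(j,k)\to0$ as $k\to\infty$.
\end{theorem}

\begin{IEEEproof}
By Corollary~\ref{cor:bounds}, the event that $A_j$ occurs and $G_j,\dots,G_{j+k-1}$ all miss their deadlines is contained in
\[
A_j\cap\bigcap_{\ell=j}^{j+k-1}\big\{R_{G_\ell}(m\rho)>D\big\}.
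\]
These $k+1$ events are independent, so the intersection has probability $\mathbb P(A_j)\,p_1^k$. If $j=0$ or the jobs leave in order, the corollary allows us to replace the event for $\ell=j$ by $\{R_{G_j}(0)>D\}$, which replaces one factor $p_1$ by $p_0$. Dividing by $\mathbb P(A_j)$ gives both bounds.
\end{IEEEproof}

This contains the deadline-miss bounds of \cite[Section~V-A]{UGC} and the stability criterion of \cite[Theorem~3]{UGC}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For work-conserving list scheduling, we derived the response-time bound of Ueter, G\"unzel and Chen from a longest-path inequality for the spare service, its periodic form from a count of periods, and the deadline-miss bound from an inclusion of events. Earlier jobs enter the analysis only through the service that they hold. This service is at most the backlog if no held server idles, and it is at most $m\rho$ under either FIFO rule. A natural next step is to use its distribution in place of the worst case $m\rho$, which may give smaller deadline-miss bounds.

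\begin{thebibliography}{9}

\bibitem{UGC}
N.~Ueter, M.~G\"unzel, and J.-J. Chen.
Response-time analysis and optimization for probabilistic conditional parallel DAG tasks.
arXiv:2101.11053, January 2021. Statement numbers and our comments refer to this version.

\bibitem{Graham}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

\bibitem{Federated}
N.~Ueter, G.~von der Br\"uggen, J.-J. Chen, J.~Li, and K.~Agrawal.
Reservation-based federated scheduling for parallel real-time tasks.
In \emph{IEEE Real-Time Systems Symposium}, 2018. arXiv:1712.05040.

\bibitem{PPP}
N.~Ueter, M.~G\"unzel, G.~von der Br\"uggen, and J.-J. Chen.
Parallel path progression DAG scheduling.
\emph{IEEE Transactions on Computers}, 72(10), 2023. arXiv:2208.11830.

\bibitem{ABP}
N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors.
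\emph{Theory of Computing Systems}, 34(2):115--144, 2001.

\bibitem{ADPZ}
K.~Agrawal, O.~Druzgal, M.~Prabhu, and J.~Zhao.
Non-clairvoyant scheduling is hard even for trees.
arXiv:2610.11006, 2026.

\bibitem{BMSW}
V.~Bonifaci, A.~Marchetti-Spaccamela, S.~Stiller, and A.~Wiese.
Feasibility analysis in the sporadic DAG task model.
In \emph{Euromicro Conference on Real-Time Systems}, pages 225--233, 2013.

\bibitem{ShinLee}
I.~Shin and I.~Lee.
Periodic resource model for compositional real-time guarantees.
In \emph{IEEE Real-Time Systems Symposium}, 2003.

\bibitem{Prosa}
The Prosa project.
Library \texttt{prosa.analysis.facts.\allowbreak model.\allowbreak sbf.periodic}, release 0.6.
\texttt{https://prosa.mpi-sws.org}.

\end{thebibliography}

\end{document}
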